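# Sampled Costs Replace Strong Convexity: Optimal Bilevel Learning with Nonconvex Inner Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel cost-sensitive learning, an inner problem selects the best decision for each sampled cost, and an outer problem trains the model on these decisions. The inner problem is nonconvex, so its solution can jump, and the usual remedy is to convexify it. We show that sampling the costs makes this unnecessary. We consider an arbitrary nonconvex inner problem on a compact set of any dimension, with a linear cost that has a Gaussian component of scale $\sigma$. If the set has Gaussian width $W$, the outer objective is Lipschitz, and $\sigma/W$ takes the place of the strong convexity modulus. Its gradient can be carried entirely by a null set of costs. We locate these costs by bisection on a random ellipse, which gives a bounded-variance gradient estimator from logarithmically many calls to an inner solver. The resulting algorithm finds a $(\delta,\epsilon)$-stationary point of the original objective with $\tilde O(\delta^{-1}\epsilon^{-3})$ calls, as in single-level learning, and the number of model parameters enters only through a logarithm. A lower bound matches this complexity in all parameters, up to logarithmic factors.

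## 1 Introduction

Misclassification costs are rarely known when a model is trained. Shao et al. [1] proposed to sample them like data. Their weighted AUC (WAUC) objective is bilevel: the inner level finds the best threshold for each cost, and the outer level evaluates the scorer at these thresholds. They identify the nonconvexity of the inner level as the obstacle to a convergence guarantee, and they analyze a strongly convex approximation instead.

The same obstacle runs through bilevel optimization. Without curvature the outer objective can be discontinuous, and finding its stationary points is intractable even for convex inner problems [2]. We would like a method that meets two requirements.

**Req.1**: Its guarantee concerns the original objective, **without any convexity, growth or nondegeneracy condition** on the inner problem.

**Req.2**: Its complexity is that of single-level training, **without polynomial dependence on the model size**.

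Table 1: Comparison with existing guarantees. The oracles differ between rows. Ours includes an approximate global solver for the inner problem.

| Work | Inner problem | Objective certified | Result |
|---|---|---|---|
| Shao et al. [1] | strongly convex approximation | approximation | $O(\epsilon^{-4})$ |
| Chen et al. [2] | convex, fixed cost | original | hardness |
| Khanduri et al. [3] | strongly convex, linear constraints, random cost | cost average | $\tilde O(\delta^{-1}\epsilon^{-4})$ |
| Jiang et al. [4] | nonconvex, Morse almost everywhere | smoothed in the model parameters | convergence by sampling values |
| This paper | arbitrary, random cost | cost average | $\tilde\Theta(\delta^{-1}\epsilon^{-3})$ |

To our knowledge, no existing method meets both (Tab. 1). This leads to our question:

> *Can the sampling of costs itself do the work of strong convexity?*

It can, and not only for thresholds. The inner decision may have any dimension and may be continuous or combinatorial. Our contributions are as follows.

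- **Stability.** The outer objective obeys the Lipschitz bound familiar from $\mu$-strongly convex inner problems, with $\mu$ replaced by $\sigma/W$. This is tight up to a constant (Thm. 5.2).
- **Estimation.** The finite-difference gradient estimator with step $t$ can have variance of order $1/t$. We obtain the same expectation with variance independent of $t$, using $O(\log(1/t))$ solver calls (Thm. 5.3). This is the central step.
- **Optimal complexity.** We give an algorithm meeting both requirements, and a matching lower bound (Thms. 6.1 and 6.2). For a smooth outer loss, the algorithm only reruns the unmodified inner solver at other costs.

## 2 Observation and Motivation

Let the decision $y\in\{0,1\}$ minimize $wy-cy$, where $c\sim\mathcal N(0,1)$, and let the outer loss be $y$. We make three observations.

**(1) Implicit differentiation fails.** The expected loss is $\mathbb P(c>w)$, whose derivative is nonzero. Yet the decision is locally constant in $w$ for every $c\ne w$. The whole gradient comes from one cost, which is never sampled.

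**(2) Finite differences are too noisy.** We could add $t$ times the outer loss to the inner problem and divide the change of decision by $t$. This has the right limit as $t\to0$. However, it has size $1/t$ with probability of order $t$, so its variance is of order $1/t$.

**(3) Averaging does not give smoothness.** Let $y\in\{0,1,2\}$ minimize $w\mathbb I_{y=1}-cy$, with outer loss $\mathbb I_{y=1}$. The expected loss $\mathbb P(|c|<-w)$ has a kink at zero.

We therefore search for the costs at which the decision moves, and we use a nonsmooth notion of stationarity. The difficulty is that in $\mathbb R^k$ these costs can form exponentially many surfaces, mixed with regions of continuous motion.

## 3 Preliminaries

**Notations.** The model is $w\in\mathbb R^p$. The decision $y$ lies in a compact set $Y\subset\mathbb R^k$, translated so that $0\in Y$. Norms are Euclidean, and $\nabla$ means $\nabla_w$. The vectors $Z,Z',Z_1,Z_2$ are independent standard Gaussians in $\mathbb R^k$. The symbols $C$ and $O(\cdot)$ hide only absolute constants.

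**Gaussian width.** Fix a compact convex set $K\supseteq Y$ over which linear functions can be maximized, such as the convex hull, a box or a ball. Put
$$W=\mathbb E\max_{y\in K}\langle Z,y\rangle>0,\qquad D=\operatorname{diam}K\le\sqrt{2\pi}\,W,\qquad \omega(z)=\max_{y,y'\in K}\langle z,y-y'\rangle .$$

**Stationarity [5].** For a Lipschitz function $F$, the Goldstein subdifferential $\partial_\delta F(w)$ is the closed convex hull of the Clarke subgradients at points within distance $\delta$ of $w$. A random point $\hat w$ is *$(\delta,\epsilon)$-stationary* if $\mathbb E\operatorname{dist}(0,\partial_\delta F(\hat w))\le\epsilon$.

## 4 Problem Formulation

The cost is $c=c_0+\sigma Z$, where $c_0$ is independent of $Z$ and has an arbitrary distribution that we can sample. This covers Gaussian costs and any empirical cost set smoothed by a Gaussian kernel. We study
$$
(OP)\qquad
\begin{aligned}
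&\text{(outer)}&&\min_w\ F(w)=\mathbb E_c\, f(w,y^*(w,c)),\\
&\text{(inner)}&&y^*(w,c)=\arg\min_{y\in Y}\ g(w,y)-\langle c,y\rangle .
\end{aligned}
$$
Every inner minimizer is a subgradient of the convex function $\varphi_w(c)=\max_{y\in Y}\{\langle c,y\rangle-g(w,y)\}$. Hence for each $w$ the minimizer is almost surely unique.

**Assumption 4.1.** The functions $f,g$ are continuous, and continuously differentiable in $w$. As functions of $y$, $f$ is $L$-Lipschitz and $\nabla f$ is $H$-Lipschitz. We have unbiased stochastic gradients with
$$\mathbb E_\zeta\|\hat\nabla f(w,y;\zeta)\|^2\le L_0^2,\qquad \mathbb E_\zeta\|\hat\nabla g(w,y;\zeta)-\hat\nabla g(w,y';\zeta)\|^2\le M^2\|y-y'\|^2 .$$

This assumption holds throughout. It does not restrict the inner landscape, since adding any continuous function of $y$ to $g$ preserves it. The constant $H$ will appear only inside logarithms. The governing constant is
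$$G=L_0+\frac{LMW}{\sigma}.$$

A *solver* is a deterministic measurable map that returns a point of $Y$ whose objective value is within $\gamma>0$ of the minimum. Either of the following models suffices.

**Model A (augmented solver).** We can solve $\min_y g+\lambda f-\langle c,y\rangle$ for any $c$ and $\lambda\ge0$.

**Model B (plain solver).** We can solve only $\min_y g-\langle c,y\rangle$, for any $c$. Here $f$ is continuously differentiable on a neighborhood of $\mathbb R^p\times K$ and satisfies Assumption 4.1 on $K$. We can evaluate $\nabla_yf$, which on $K$ has norm at most $L$ and is $(L/D)$-Lipschitz in $y$. Any Lipschitz constant of $\nabla_yf$ can be accommodated by enlarging $L$.

There are three challenges.

**(1)** Why is $F$ Lipschitz when $y^*$ is discontinuous?

**(2)** How can we sample the rare costs that carry the gradient?

**(3)** How can we differentiate a nonlinear outer loss across a jump?

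We treat them in Sec. 5.1, Sec. 5.2 and Sec. 5.3. All proofs are in Appendix B.

## 5 Methodology

### 5.1 The Stability of the Inner Solution

**Lemma 5.1.** *Let $\psi$ be continuous on $Y$, let $c\sim\mathcal N(c_0,\sigma^2I)$ with $c_0$ fixed, and let $y$ minimize $\psi_c=\psi-\langle c,\cdot\rangle$. Suppose a random point $\tilde y\in Y$ satisfies*
$$\psi_c(\tilde y)\le\psi_c(y)+\lambda\|\tilde y-y\|+\gamma$$
*for constants $\lambda,\gamma\ge0$. Then*
$$\mathbb E\|\tilde y-y\|\le 7\lambda W/\sigma+20\sqrt{\gamma W/\sigma}.$$

Up to constants, this is what strong convexity with modulus $\sigma/W$ would give.

**Theorem 5.2.** *$F$ is $7G$-Lipschitz. For every $k$, there is an instance on $\{0,1\}^k$ with $L_0=0$ whose Lipschitz constant is at least $G$.*

On this cube $W$ has order $k$ and $D=\sqrt k$, so the width cannot be replaced by the diameter.

### 5.2 The Search for Sensitive Costs

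A *probe* is a rule that, given $c$, uses fresh randomness to draw a number $a\ge0$ and a $1$-Lipschitz function $\ell$ on $Y$. For a step $t>0$, let $y^0$ and $y^1$ be the solver outputs for
$$g(w,y)-\langle c,y\rangle\qquad\text{and}\qquad g(w,y)+t\ell(y)-\langle c,y\rangle .$$
We want to estimate
$$\mathbb E\Big[\frac at\big(\nabla g(w,y^1)-\nabla g(w,y^0)\big)\Big].\tag{1}$$

We place a polygon with $n$ edges around a random ellipse in cost space. The midpoint of each edge has the law of $c$, and the edge vector is an independent Gaussian. Inner solutions are monotone in the cost, so their movement along an edge defines a nonnegative mass. After a correction for the turning of the polygon, these masses telescope. Bisection can then sample an edge in proportion to its mass.

---

**Algorithm 1** Cost Bisection

**Input:** $w$, a probe, and $n=2^m\ge4$. Set $\alpha=2\pi/n$, $t=\frac\sigma2\tan\frac\alpha2$ and $\gamma=\sigma Wn^{-4}$.

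1. Draw $c_0,Z_1,Z_2$. Set $R=2\sigma(\omega(Z_1)+\omega(Z_2))$ and $\bar\mu=\alpha^2R+10\gamma$.
2. Define, and evaluate only when needed,
$$b_i=\frac{\sigma(Z_1\cos i\alpha+Z_2\sin i\alpha)}{\cos(\alpha/2)},\qquad d_i=b_{i+1}-b_i,\qquad U_i=\langle d_i,y_i\rangle+i\bar\mu,$$
where $y_i$ is the solver output for the inner problem at cost $c_0+b_i$.
3. Draw $V$ uniformly from $[U_0,U_n)$. By bisection, find $i$ with $U_i\le V<U_{i+1}$. Set $\mu_i=U_{i+1}-U_i$.
4. At the cost $c=c_0+(b_i+b_{i+1})/2$, draw $(a,\ell)$ and compute $y^0,y^1$. Set $e=y^1-y^0$.
5. With a fresh $\zeta$ and $q_0=\mathbb P(\mathcal N(0,1)>1)$, return
$$X=\frac{\bar\mu}{\mu_i}\cdot\frac{\mathbb I_{\langle d_i,e\rangle>4t\|e\|}}{q_0}\cdot\frac at\big(\hat\nabla g(w,y^1;\zeta)-\hat\nabla g(w,y^0;\zeta)\big).$$

---

**Theorem 5.3.** *Suppose $\mathbb E[a^2\mid c_0,c]\le A^2$ for all $c_0,c$. The sequence $(U_i)$ is strictly increasing, and Alg. 1 makes $O(\log n)$ solver calls besides those of the probe. Its output has expectation exactly (1), and*
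$$\mathbb E\|X\|^2\le C\,(AMW/\sigma)^2 .$$

The step $t$ has order $\sigma/n$ and is absent from the bound. Halving it costs one more solver call.

### 5.3 The Estimation of the Outer Gradient

**Probe for Model A.** Take $a=L$ and $\ell=f(w,\cdot)/L$.

**Probe for Model B.** Here $\ell$ must be linear, so that it can be absorbed into the cost. Linearizing $f$ at one end of a jump would give the wrong answer, so we linearize at a local average of solutions.

Let $\eta=\sigma n^{-1/4}/2$, and write $c=\bar c+\eta Z'$ with $\bar c\sim\mathcal N(c_0,(\sigma^2-\eta^2)I)$. Given $c_0$ and $c$, draw $\bar c$ from its conditional Gaussian law. Let $\hat y_j$ be the mean of the first $2^j$ solver outputs at independent costs from $\mathcal N(\bar c,\eta^2I)$. Draw a level $J$ with $\mathbb P(J=j)=2^{-j}$ for $1\le j\le m$, and $J=0$ otherwise. Set
$$u=\nabla_yf(w,\hat y_0)+\mathbb I_{J\ge1}\,2^J\big(\nabla_yf(w,\hat y_J)-\nabla_yf(w,\hat y_{J-1})\big).$$
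Take $a=\|u\|$ and $\ell(y)=\langle u/\|u\|,y\rangle$, with $\ell=0$ if $u=0$.

In both models, let $y'$ be the solver output at an independently sampled cost, and define
$$\mathrm{Est}(w)=\hat\nabla f(w,y';\zeta')+X .$$

**Proposition 5.4.** *Let $\epsilon_n=\sqrt k\,n^{-1/4}$. There is a differentiable Lipschitz function $\tilde F$ such that, for all $w$,*
$$|F(w)-\tilde F(w)|\le CLW\epsilon_n,\qquad \|\mathbb E\,\mathrm{Est}(w)-\nabla\tilde F(w)\|\le C(G+HW)\epsilon_n .$$
*Moreover $\mathbb E\|\mathrm{Est}(w)\|^2\le\Gamma^2$, where $\Gamma^2=CG^2$ in Model A and $\Gamma^2=CG^2\log n$ in Model B. One estimate uses $O(1)$ gradients and an expected $O(\log n)$ solver calls.*

## 6 Optimization Algorithm

### 6.1 Main Idea

Uniformly close functions need not have nearby stationary points, so we cannot simply optimize $\tilde F$. After averaging over a ball of radius $r$, however, the gradients of $F$ and $\tilde F$ differ by at most $(p/r)\sup|F-\tilde F|$. Alg. 1 makes this negligible at logarithmic cost. We then apply the online-to-nonconvex conversion of Cutkosky et al. [6].

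---

**Algorithm 2** Bilevel Learning with Sampled Costs

**Input:** a starting point $w=w_0$ and a bound $\Delta\ge F(w_0)-\inf F$. Set
$$S=\Big\lceil\frac{16\Delta}{\delta\epsilon}\Big\rceil,\qquad T=\Big\lceil\frac{16\Gamma^2}{\epsilon^2}\Big\rceil,\qquad \rho=\frac{\delta}{2T},\qquad r=\frac{\epsilon\delta}{7G}.$$
For each of $S$ blocks, set $s_1=0$ and repeat for $j=1,\dots,T$:

1. Draw $z_j$ uniformly from the segment $[w,w+s_j]$, and set $w\leftarrow w+s_j$.
2. Set $h_j=\mathrm{Est}(z_j+r\xi_j)$, with $\xi_j$ uniform in the unit ball.
3. Let $s_{j+1}$ be the projection of $s_j-\rho h_j/(\Gamma\sqrt T)$ onto the ball of radius $\rho$.

**Output:** the starting point $\hat w$ of a uniformly random block.

---

### 6.2 Convergence Analysis

**Theorem 6.1 (Upper bound).** *Let $\epsilon\le G$ and $\epsilon\delta\le\Delta$, and put*
$$\Lambda=\log\Big(2+\frac{pk\,(G+HW+LW/\delta)}{\epsilon}\Big).$$
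*For a suitable $n$ with $\log n=O(\Lambda)$, Alg. 2 returns a $(\delta,\epsilon)$-stationary point of $F$. In Model A it uses*
$$O\Big(\frac{G^2\Delta}{\delta\epsilon^3}\Big)\ \text{stochastic gradients}\quad\text{and}\quad O\Big(\frac{G^2\Delta\,\Lambda}{\delta\epsilon^3}\Big)\ \text{solver calls}.$$
*In Model B, both bounds hold in expectation with one more factor of $\Lambda$.*

For the lower bound we allow a stronger oracle. In one *round*, the algorithm chooses $w$ and learns the entire functions $f(w,\cdot)$, $g(w,\cdot)$, $\hat\nabla f(w,\cdot;\zeta)$ and $\hat\nabla g(w,\cdot;\zeta)$ for a fresh $\zeta$. A round can simulate any number of solver calls at $w$.

**Theorem 6.2 (Lower bound).** *There is an absolute constant $C$ with the following property. Suppose $C\epsilon\delta\le\Delta\le LW$ and $C\epsilon\Delta/\delta\le L_0^2$. Every randomized algorithm that returns a $(\delta,\epsilon)$-stationary point on all instances with parameters $(L_0,L,M,W,\sigma,\Delta)$ needs*
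$$\Omega\Big(\frac{G^2\Delta}{\delta\epsilon^3}\Big)$$
*rounds. This holds in both models, with $H=0$ and with $p$ polynomial in the bound.*

For fixed positive parameters with $\Delta\le LW$, the hypotheses hold for all small $\epsilon$. The dependence on the cost scale $\sigma$ is therefore optimal too.

## 7 Applications

**Convex and combinatorial inner problems.** The accuracy $\gamma$ in Thm. 6.1 is inverse polynomial. Suppose that $Y$ is convex with an efficient projection, and that $g(w,\cdot)$ is convex and Lipschitz with computable subgradients. The projected subgradient method is then a Model B solver, so the whole algorithm runs in time polynomial in the problem parameters. The outer loss may be nonconvex. The same holds for submodular $g(w,\cdot)$ on $\{0,1\}^k$, since adding a linear cost preserves submodularity. This is consistent with the hardness result of [2], which concerns a fixed cost.

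**WAUC with coupled thresholds.** Consider first one label, with positive proportion $\pi\le1/2$ and scores $s(w,x)$. Let $\mathrm{TPR}(\tau)$ and $\mathrm{FPR}(\tau)$ be the class averages of $\operatorname{sig}(\beta(s-\tau))$, where $\operatorname{sig}$ is the logistic function and $\tau\in[-\infty,\infty]$. Put $q_+=-\partial_\tau\mathrm{TPR}$ and $q_-=-\partial_\tau\mathrm{FPR}$. The WAUC loss of [1], with a logistic kernel of bandwidth $1/\beta$, is $f=1-\mathrm{TPR}\cdot q_-$.

We use the smoothed rates at both levels, and parametrize the threshold by the alarm rate $y=\pi\mathrm{TPR}+(1-\pi)\mathrm{FPR}\in[0,1]$. The misclassification cost becomes
$$c\pi(1-\mathrm{TPR})+(1-c)(1-\pi)\mathrm{FPR}=c\pi+g(w,y)-cy,\qquad g=(1-\pi)\mathrm{FPR}.$$
Now let $k$ such labels share one model. Sum their costs and average their outer losses. Restrict the vector of alarm rates to any nonempty closed set $Y\subseteq[0,1]^k$, for example to impose a common budget.

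**Corollary 7.1.** *Suppose the scores are continuously differentiable in $w$, with gradients bounded by $L_s$. With exact gradients, Thm. 6.1 applies in Model A with*
$$G=O\big(\beta^2L_s(1+k/\sigma)\big),\qquad H=O(\beta^2L_s).$$
*These constants do not depend on the class imbalance.*

## 8 Conclusion

Costs were introduced as samples in [1] for modeling reasons. We have shown that they also make bilevel training tractable: given an inner solver, the problem has the complexity of single-level nonsmooth optimization with Lipschitz constant $L_0+LMW/\sigma$. The result needs an approximate global solver, a feasible set independent of $w$, and a Gaussian component in the cost. It concerns the cost-averaged objective and makes no claim for a single fixed cost. Extensions to local solvers and to constraints that move with $w$ remain open.

# A Related Work

**Bilevel optimization.** The closest formulation is that of Khanduri et al. [3], who also average over a random linear inner cost. Like [7], they assume strong convexity, so the inner solution never jumps. Both allow linear constraints that depend on $w$, which we do not. Work on nonconvex inner problems assumes a Polyak–Łojasiewicz condition [2], smooths in $w$ [4], uses a second-order stationary inner solution [8], or assumes a regular solution map [9]. The comparison of ball averages of a penalty value and of the outer objective, which we use in Sec. 6.1, also appears in [10].

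**Differentiating through solvers.** Expression (1) with the Model A probe is the estimator of direct loss minimization [11, 12] and of first-order penalty methods [13]. Our contribution is the sampling scheme that removes its variance blow-up. If $w$ enters the inner problem only by shifting the linear cost, Gaussian integration by parts already gives a gradient estimator [14]. That argument does not cover a general $g(w,y)$. Boundary contributions to gradients are sampled in [15] when the boundaries are given explicitly. Gaussian ellipses are used for a different sampling task in [16], and the random level in Model B follows [17].

**Stability and complexity.** That random linear terms stabilize nonconvex minimizers was shown in [18, 19], coordinate by coordinate for exponential noise. Lemma 5.1 is a Gaussian-width counterpart, proved by smoothing the value function in the spirit of [20]. The outer loop and its analysis are from [6], with a bias term added. The lower bound adapts the chain constructions of [6, 21, 22] and embeds the chain in the inner problem.

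# B Proofs

## B.1 Proof of Lemma 5.1

If $\lambda=\gamma=0$, the claim follows from almost sure uniqueness. Otherwise let $\eta=\max\{\lambda,\sqrt{\gamma\sigma/W}\}$, $e=\tilde y-y$ and $\varphi(c)=-\min_Y\psi_c$. Using only the two candidates $y$ and $\tilde y$,
$$\varphi(c+\eta Z')\ge\varphi(c)+\eta\langle Z',y\rangle+\big(\eta\langle Z',e\rangle-\lambda\|e\|-\gamma\big)_+ .$$
Take $Z'$ independent of $(c,\tilde y)$. Since $\eta\ge\lambda$ and $\mathbb E(\mathcal N(0,1)-1)_+\ge1/13$,
$$\mathbb E\varphi(c+\eta Z')-\mathbb E\varphi(c)\ge\frac{\eta}{13}\mathbb E\|e\|-\gamma .\tag{2}$$

On the other hand, $c+\eta Z'$ has the law of $c_0+\sigma'Z$ with $\sigma'=\sqrt{\sigma^2+\eta^2}$, and
$$\varphi(c_0+\sigma'Z)-\varphi(c_0+\sigma Z)\le(\sigma'-\sigma)\max_{y\in K}\langle Z,y\rangle .$$
So the left side of (2) is at most $\eta^2W/(2\sigma)$. Hence $\mathbb E\|e\|\le13\big(\eta W/(2\sigma)+\gamma/\eta\big)$, which gives the claim. ∎

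## B.2 Proof of Theorem 5.2

By Jensen's inequality, $\|\nabla f\|\le L_0$ and $\nabla g$ is $M$-Lipschitz in $y$. Thus $g(w',\cdot)-g(w,\cdot)$ is $M\|w-w'\|$-Lipschitz. Lemma 5.1, applied conditionally on $c_0$, gives
$$\mathbb E\|y^*(w',c)-y^*(w,c)\|\le7MW\|w-w'\|/\sigma .$$
Therefore $F$ is Lipschitz with constant $L_0+7LMW/\sigma\le7G$.

For tightness, take $Y=\{0,1\}^k$, $K=[0,1]^k$ and $c_0=0$, so that $W=k/\sqrt{2\pi}$. Let $\chi(y)\in\{0,1\}$ be the parity of $y$, and set $f=\chi$ and $g=w\chi$. Then $L=M=1$ and $L_0=0$.

For $w\ge0$, the solution is odd exactly when $(\mathbb I_{c_j>0})_j$ is odd and $\min_j|c_j|>w$, up to a null set. Hence
$$F(w)=\tfrac12\,\mathbb P(|c_1|>w)^k,\qquad F'(0+)=-\frac{k}{\sigma\sqrt{2\pi}}=-G.\qquad∎$$

## B.3 Proof of Theorem 5.3

Condition on $c_0$. Note that $\sigma/n\le\sigma\alpha/4\le t\le2\sigma/n$.

**Step 1: the masses are positive.** Adding the optimality inequalities of $y_i$ and $y_{i+1}$ gives $\langle d_i,y_{i+1}-y_i\rangle\ge-2\gamma$. The polygon satisfies
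$$d_{i+1}-d_i=-2(1-\cos\alpha)\,b_{i+1}.$$
Also $2(1-\cos\alpha)\le\alpha^2$, and $\langle b_{i+1},y\rangle\le R$ on $K$ because $0\in K$. Therefore
$$
\begin{aligned}
\mu_i&=\langle d_i,y_{i+1}-y_i\rangle-2(1-\cos\alpha)\langle b_{i+1},y_{i+1}\rangle+\alpha^2R+10\gamma\\
&\ge\langle d_i,y_{i+1}-y_i\rangle+10\gamma>0 .
\end{aligned}\tag{3}
$$
By periodicity, $U_n-U_0=n\bar\mu$. So, given $Z_1,Z_2$, bisection selects edge $i$ with probability $\mu_i/(n\bar\mu)$. It evaluates at most $m+1$ of the points $y_i$.

**Step 2: the expectation.** The factor $\bar\mu/\mu_i$ turns the expectation over the selected edge into a uniform average over all edges. Fix an edge $i$ and let $\theta=(i+\frac12)\alpha$. Its midpoint and edge vector are
$$c=c_0+\sigma(Z_1\cos\theta+Z_2\sin\theta),\qquad d_i=4t(-Z_1\sin\theta+Z_2\cos\theta).$$
These are independent, with laws $\mathcal N(c_0,\sigma^2I)$ and $\mathcal N(0,16t^2I)$.

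The variables $a,y^0,y^1$ depend only on $c$ and fresh randomness. Given them, the event $\langle d_i,e\rangle>4t\|e\|$ has probability $q_0$ if $e\ne0$. If $e=0$, the gradient difference vanishes. Thus every edge contributes exactly (1).

**Step 3: the mass dominates the movement.** Let $\psi=g(w,\cdot)-\langle c,\cdot\rangle$ at the midpoint, and write $d=d_i$. The approximate optimality of $y_{i+1}$, $y^1$ and $y^0$ gives, respectively,
$$
\begin{aligned}
\psi(y_{i+1})-\tfrac12\langle d,y_{i+1}\rangle&\le\psi(y^1)-\tfrac12\langle d,y^1\rangle+\gamma,\\
\psi(y^1)&\le\psi(y^0)+t\|e\|+\gamma,\\
\psi(y^0)&\le\psi(y_{i+1})+\gamma .
\end{aligned}
$$
Their sum yields $\langle d,y_{i+1}-y^1\rangle\ge-2t\|e\|-6\gamma$. The optimality of $y^0$ and $y_i$ yields $\langle d,y^0-y_i\rangle\ge-4\gamma$. Substituting both in (3),
$$\mu_i\ge\langle d,e\rangle-2t\|e\| .$$
Hence $\mu_i\ge2t\|e\|$ whenever the indicator in $X$ equals one.

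**Step 4: the second moment.** Step 3 and Assumption 4.1 give
$$\mathbb E_\zeta\|X\|^2\le\Big(\frac{aM\bar\mu}{2q_0t^2}\Big)^2,\qquad\text{where}\quad \frac{\bar\mu}{t^2}\le\frac{16R}{\sigma^2}+\frac{10W}{\sigma}.$$
The function $\omega$ is $D$-Lipschitz and $\mathbb E\omega(Z)=2W$. By the Gaussian Poincaré inequality, $\mathbb E\omega(Z)^2\le4W^2+D^2$, so $\mathbb ER^2\le C\sigma^2W^2$. Averaging first over the probe and then over $Z_1,Z_2$ proves the bound. ∎

## B.4 Proof of Proposition 5.4

We use two facts repeatedly.

First, by Danskin's theorem, $\nabla\varphi_w(c)=-\nabla g(w,y^*(w,c))$ whenever the minimizer is unique. The function $\varphi_w(c)+g(w,0)$ is $MD$-Lipschitz in $w$, uniformly in $c$. Dominated convergence therefore justifies the differentiations under expectations below. The same reasoning applies to $g+tf/L$.

Second, by Lemma 5.1 with $\lambda=0$, the expected distance from a solver output to the exact minimizer is $O(Wn^{-2})$ for Gaussian costs of scale $\sigma$. For scale $\eta$ it is $O(Wn^{-3/2})$.

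**Model A.** Let $y^t$ be the exact minimizer of $g+tf/L-\langle c,\cdot\rangle$, and define
$$\tilde F(w)=\frac Lt\,\mathbb E\Big[\min_Y\big(g+tf/L-\langle c,\cdot\rangle\big)-\min_Y\big(g-\langle c,\cdot\rangle\big)\Big].$$
Evaluating each objective at the minimizer of the other shows that $\mathbb Ef(w,y^t)\le\tilde F(w)\le F(w)$. Lemma 5.1 gives $\mathbb E\|y^t-y^*\|=O(W/n)$, so $|F-\tilde F|=O(LW/n)$. Furthermore,
$$\nabla\tilde F(w)=\mathbb E\Big[\nabla f(w,y^t)+\frac Lt\big(\nabla g(w,y^t)-\nabla g(w,y^*)\big)\Big].$$
The first term differs from $\mathbb E\nabla f(w,y')$ by $O(HW/n)$. The second differs from (1) by $O(LMWn^{-2}/t)=O(G/n)$. Thm. 5.3 with $A=L$ gives the remaining claims.

**Model B.** Define
$$\bar y(w,\bar c)=\mathbb E_{Z'}\,y^*(w,\bar c+\eta Z')\in K,\qquad \tilde F(w)=\mathbb Ef(w,\bar y(w,\bar c)).$$

*Values.* Given $Z'$, passing from $\bar c$ to $c$ adds an $\eta\|Z'\|$-Lipschitz function to the inner objective. Given $c_0$, the scale of $\bar c$ is at least $\sigma/2$. So Lemma 5.1 gives
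$$\mathbb E\|y^*(w,c)-y^*(w,\bar c)\|\le14\eta\sqrt k\,W/\sigma .$$
By Jensen's inequality, the same bound holds for $\mathbb E\|\bar y-y^*(w,\bar c)\|$. Thus $\mathbb E\|y^*(w,c)-\bar y\|=O(W\epsilon_n)$. This proves the bound on $|F-\tilde F|$. It also shows that $\mathbb E\nabla f(w,y')$ is within $O(HW\epsilon_n)$ of $\mathbb E\nabla f(w,\bar y)$.

*The gradient.* Put $v(\bar c)=\mathbb E_{Z'}\nabla g(w,y^*(w,\bar c+\eta Z'))$. This is the Gaussian smoothing of a function that stays within $MD$ of a constant. So its directional derivatives along any unit vector $z$ satisfy
$$\|\partial_zv\|\le MD/\eta,\qquad\|\partial_z^2v\|\le MD/\eta^2 .\tag{4}$$
Gaussian integration by parts gives $\bar y=\eta^{-1}\mathbb E_{Z'}[Z'\varphi_w(\bar c+\eta Z')]$. Hence $\bar y$ is Lipschitz and differentiable in $w$, and for any fixed $z\in\mathbb R^k$,
$$\nabla\langle z,\bar y\rangle=-\eta^{-1}\mathbb E_{Z'}\big[\langle z,Z'\rangle\nabla g(w,y^*)\big]=-\partial_zv(\bar c).$$
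Writing $\bar u=\nabla_yf(w,\bar y)$, the chain rule gives
$$\nabla\tilde F(w)=\mathbb E\big[\nabla f(w,\bar y)-\partial_{\bar u}v(\bar c)\big].\tag{5}$$

*The probe.* Condition on $\bar c$. The expected number of solver calls is $\mathbb E2^J\le m+1$. Since $\mathbb E\|\hat y_j-\hat y_{j-1}\|^2\le D^22^{-j}$,
$$\mathbb E\|u\|^2\le2L^2+2\sum_{j=1}^m2^j(L/D)^2D^22^{-j}=2L^2(m+1).$$
Thm. 5.3 now gives the second moment bound. The expectation of $u$ telescopes to $\mathbb E\nabla_yf(w,\hat y_m)$, so
$$\|\mathbb Eu-\bar u\|\le\frac LD\big(Dn^{-1/2}+CWn^{-3/2}\big).\tag{6}$$

*The bias.* In (1), the cost $c$ has law $\mathcal N(\bar c,\eta^2I)$ given $(\bar c,u)$, and $y^1$ is the solver output at $c-tu/\|u\|$. With exact minimizers, the conditional expectation in (1) would be
$$\frac{\|u\|}{t}\big(v(\bar c-tu/\|u\|)-v(\bar c)\big).$$
Solver error changes this by $O(\|u\|MWn^{-3/2}/t)$. By (4), replacing it with $-\partial_uv(\bar c)$ changes it by at most $\|u\|tMD/\eta^2$. Both errors have expectation $O(G\sqrt m\,n^{-1/2})=O(Gn^{-1/4})$.

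Finally, $\partial_uv$ is linear in $u$. By (4) and (6), replacing $u$ with $\bar u$ changes the expectation by $O(Gn^{-1/4})$. Comparison with (5) completes the proof. ∎

## B.5 Proof of Theorem 6.1

Let $F_r(w)=\mathbb EF(w+r\xi)$, with $\xi$ uniform in the unit ball, and define $\tilde F_r$ likewise. Then $F_r$ is continuously differentiable, and
$$\nabla F_r(w)=\mathbb E\nabla F(w+r\xi)\in\partial_rF(w).$$
By the divergence theorem, $\|\nabla F_r-\nabla\tilde F_r\|\le(p/r)\sup|F-\tilde F|$. So by Prop. 5.4, given $z_j$ and the past, the mean of $h_j$ is within
$$C(G+HW+pLW/r)\sqrt k\,n^{-1/4}$$
of $\nabla F_r(z_j)$. Choose the smallest admissible $n$ that makes this at most $\epsilon/8$. Then $\log n=O(\Lambda)$.

Consider a block that starts at $w$ and ends at $w'$. Since $z_j$ is uniform on its segment and $\|s_j\|\le\rho$,
$$\mathbb E[F_r(w')-F_r(w)]=\mathbb E\sum_j\langle\nabla F_r(z_j),s_j\rangle\le\mathbb E\sum_j\langle h_j,s_j\rangle+\rho T\epsilon/8 .$$
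The vectors $s_j$ follow projected gradient descent with step $\kappa=\rho/(\Gamma\sqrt T)$. For every $s$ with $\|s\|\le\rho$, its regret bound is
$$\sum_j\langle h_j,s_j-s\rangle\le\frac{\rho^2}{2\kappa}+\frac\kappa2\sum_j\|h_j\|^2 .$$
Taking $s$ of length $\rho$ opposite to $\sum_jh_j$ gives
$$\mathbb E\sum_j\langle h_j,s_j\rangle\le-\rho\,\mathbb E\Big\|\sum_jh_j\Big\|+\rho\Gamma\sqrt T .$$
The deviations of the $h_j$ from their conditional means are martingale differences. Therefore
$$\mathbb E\Big\|\sum_j\big(\nabla F_r(z_j)-h_j\big)\Big\|\le\Gamma\sqrt T+T\epsilon/8 .$$
Combining these bounds and using $\rho T=\delta/2$,
$$\mathbb E\Big\|\frac1T\sum_j\nabla F_r(z_j)\Big\|\le\frac{2\,\mathbb E[F_r(w)-F_r(w')]}{\delta}+\frac{2\Gamma}{\sqrt T}+\frac\epsilon4 .$$

Every $z_j$ lies within $\delta/2$ of $w$, and $r\le\delta/2$. So the average on the left belongs to $\partial_\delta F(w)$. By Thm. 5.2, $F_r(w_0)-\inf F_r\le\Delta+7Gr\le2\Delta$. Averaging over the blocks gives
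$$\mathbb E\operatorname{dist}(0,\partial_\delta F(\hat w))\le\frac{4\Delta}{\delta S}+\frac\epsilon2+\frac\epsilon4\le\epsilon .$$
The algorithm computes $ST=O(\Gamma^2\Delta/(\delta\epsilon^3))$ estimates, and Prop. 5.4 bounds the cost of each. ∎

## B.6 Proof of Theorem 6.2

The letters $T,R,b,h,\rho,s,u,e$ are local to this proof. The starting point is $0$.

**Step 1: a chain.** Choose nondecreasing $C^1$ functions $\Psi$ and $\Phi$ such that:

- $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, and $\Psi'\le3$;
- $0\le\Phi\le6$, $\Phi'\le1$, and $\Phi'=1$ on $[-2,2]$.

With $x_0=2$, let $h(x)=-\sum_{j=1}^T\Psi(x_{j-1})\Phi(x_j)$. Then $-6T\le h\le0$ and $\|\nabla_xh\|\le19\sqrt T$.

Let $u_1,\dots,u_T\in\mathbb R^p$ be orthonormal, and put
$$R=400\sqrt T,\quad s=\sqrt{1+\|w\|^2/R^2},\quad \rho=w/s,\quad x_j=\langle u_j,\rho\rangle,\quad b(w)=h(x)+R^2s/8 .$$
We have $\|\rho\|<R$. The Jacobian of $\rho$ is $(I-\rho\rho^\top/R^2)/s$, which has norm at most one. The second term of $b$ has gradient $\rho/8$.

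We claim that
$$x_T(w)\le\tfrac12\quad\Longrightarrow\quad\operatorname{dist}(0,\partial_{1/2}b(w))\ge\tfrac18 .\tag{7}$$
It suffices to find a unit vector whose inner product with $\nabla b$ is at least $1/8$ throughout the ball of radius $1/2$ around $w$.

If $\|w\|>R$, take $w/\|w\|$. Its inner product with $\rho$ is at least $R/2$ on the ball. So its inner product with $\nabla b$ is at least $R/16-19\sqrt T\ge1/8$.

If $\|w\|\le R$, let $j$ be the first index with $x_j(w)<3/2$. On the ball we have $x_{j-1}\ge1$, $x_j\le2$ and $s\le2$. Hence $\partial_jh\le-\Phi'(x_j)$ there. Moreover,
$$\langle u_j,\nabla b\rangle=\frac{\partial_jh}{s}+x_j\Big(\frac18-\frac{\langle x,\nabla_xh\rangle}{R^2s}\Big),$$
and the bracket lies in $[\frac1{16},\frac3{16}]$. If $|x_j|\le2$, the right side is at most $-\frac12+\frac38$. If $x_j<-2$, it is at most $-\frac2{16}$. So $-u_j$ has the required property, and (7) follows.

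**Step 2: noisy gradients hide the chain.** Let $j^*=1+\max\{j\ge0:x_j>\frac12\}$. Then $\partial_jh=0$ for $j>j^*$. If $j^*\le T$, then $|\partial_{j^*}h|\le1$, and we multiply this partial derivative by $\zeta/q$, where $\zeta\sim\mathrm{Bernoulli}(q)$. The chain rule gives an unbiased gradient of $h(x(w))$ with second moment at most $361T+1/q$.

Draw the frame $(u_j)$ uniformly at random. Consider an algorithm with $N\le T/(4q)$ rounds, and treat its output as one more query. We run it in an auxiliary game. Each round reveals $x(w)$ and $\zeta$, and also the next unrevealed $u_j$ if $\zeta=1$. As long as every query has $x_j\le\frac12$ for all unrevealed $j$, this information determines the true value and noisy gradient of $b$. If this condition fails, the game continues with arbitrary answers determined by the history.

Let $e_i$ be the normalized component of query $i$ orthogonal to the earlier queries and revealed vectors, or zero if there is no such component. Given the history, the law of the frame is invariant under rotations that fix these earlier vectors. Hence
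$$\Sigma=\sum_{i,j}\langle e_i,u_j\rangle^2\quad\text{satisfies}\quad\mathbb E\Sigma\le\frac{(N+1)T}{p-N-T}.$$
For $p\ge N+T+64R^2(N+1)T$, Markov's inequality gives $\Sigma\le1/(16R^2)$ with probability at least $3/4$.

On this event, at every round, the nonzero $e_i$ so far and the revealed vectors have Gram matrix at least $(1-\sqrt\Sigma)I\succeq I/4$. The current $\rho$ lies in their span, with a coefficient vector of norm at most $2R$. Each unrevealed $u_j$ is orthogonal to the revealed ones, so $|x_j|\le2R\sqrt\Sigma\le\frac12$. Thus the game coincides with the true run.

By Markov's inequality again, all $T$ vectors are revealed with probability at most $Nq/T\le1/4$. So the output has $x_T\le\frac12$ with probability at least $1/2$. This also holds for some fixed frame.

**Step 3: scaling.** Let $T=\lfloor\Delta/(2000\epsilon\delta)\rfloor$, $G_1=\max\{L_0,LMW/\sigma\}$ and $q=10^6\epsilon^2/G_1^2$. Write
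$$64\epsilon\delta\;b\big(w/(2\delta)\big)=P(w)+Q(w),$$
where $P$ comes from $h$ and $Q$ from $R^2s/8$. Then $-\Delta/5\le P\le0$ and $Q$ is minimized at $0$, so the initial gap is at most $\Delta$. When $C$ is large, the hypotheses give $T\ge1$, $q\le1$ and
$$\|\nabla Q\|\le1600\epsilon\sqrt T\le L_0/2,\qquad \mathbb E\|\hat\nabla P\|^2\le(32\epsilon)^2(361T+1/q)\le G_1^2/100 .$$
By (7) and Step 2, any algorithm with at most $T/(4q)=\Omega(G^2\Delta/(\delta\epsilon^3))$ rounds has
$$\mathbb E\operatorname{dist}\big(0,\partial_\delta(P+Q)(\hat w)\big)\ge2\epsilon .$$

**Step 4: embedding.** Take $k=1$, $D=\sqrt{2\pi}W$, $Y=\{0,D\}$, $K=[0,D]$ and $c_0=0$. If $G_1=L_0$, set $f=P+Q$ and $g=0$. Otherwise, let $\mathsf z$ be the standard normal quantile function, and set
$$f(w,y)=Q(w)+Ly,\qquad g(w,y)=-\sigma y\;\mathsf z\Big(\frac12+\frac{P(w)}{LD}\Big).$$
Then $y^*=D$ with probability $\frac12+P/(LD)$, so $F=P+Q+LD/2$.

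The argument of $\mathsf z$ lies in $[\frac14,\frac12]$, where $\mathsf z'\le4$. Substituting $\hat\nabla P$ for $\nabla P$ gives an unbiased $\hat\nabla g$ whose mean-square Lipschitz constant in $y$ is at most $4\sigma G_1/(10LD)\le M$.

In both cases, Assumption 4.1 and the conditions of Model B hold with $H=0$. A round can be simulated from $P(w)$ and $\hat\nabla P(w)$, since $Q$ is known. Step 3 now proves the theorem. ∎

## B.7 Proof of Corollary 7.1

Consider one label, and let $q=\pi q_++(1-\pi)q_-=-\partial_\tau y$. The logistic function satisfies $0<\operatorname{sig}'\le1/4$ and $|\operatorname{sig}''|,|\operatorname{sig}'''|\le\operatorname{sig}'$.

At fixed $\tau$ we have $\|\nabla y\|\le L_sq$. So at fixed $y\in(0,1)$, implicit differentiation gives $\|\nabla\tau\|\le L_s$. Each margin $s-\tau$ then has gradient of norm at most $2L_s$, and $\|\nabla\log q_\pm\|\le2\beta L_s$. Direct differentiation gives
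$$\partial_yg=\theta:=\frac{(1-\pi)q_-}{q},\qquad \partial_yf=\frac{\theta}{1-\pi}\Big(\mathrm{TPR}\cdot\frac{\partial_\tau q_-}{q_-}-q_+\Big).$$
Thus $\|\nabla\theta\|\le\theta(1-\theta)\cdot4\beta L_s\le\beta L_s$. Each of $\theta$, $\mathrm{TPR}$, $\partial_\tau q_-/(\beta q_-)$ and $q_+/\beta$ has absolute value at most one and gradient $O(\beta L_s)$. Since $\pi\le1/2$, it follows that $|\partial_yf|=O(\beta)$ and $\|\nabla\partial_yf\|=O(\beta^2L_s)$.

At $y=0$, both $f$ and $g$ are constant in $w$. Integrating in $y$ therefore verifies Assumption 4.1 on $[0,1]$.

For $k$ labels, the Cauchy–Schwarz inequality gives $L=O(\beta/\sqrt k)$, $M\le\beta L_s\sqrt k$ and $L_0,H=O(\beta^2L_s)$. With $K=[0,1]^k$ we have $W\le k$, and the bound on $G$ follows. ∎
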